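\documentclass[pre, amsmath, amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Collective sleep in a network of tanks: an optimality criterion that is sharp up to a constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}

This paper determines, up to a constant factor in the coupling, when it is optimal for a whole network to sleep at once. We extend Tannenbaum's tank-filling model of sleep to an arbitrary finite weighted network. The tanks share their fill and empty rates. Each has its own linear holding cost and its own switching cost, confined to a fixed range, and hence its own preferred period. Coupled tanks are penalized while they are in different modes, and filling at night may carry a limited penalty. We prove that a common wake-sleep cycle maximizes the long-run output, among all profiles, if no group of tanks would save more by adopting its own period than a fixed fraction of the penalties that it would risk. The fraction is independent of the size and geometry of the network. If some group would save more than the full amount, the cycle is not optimal. At all couplings, the optimal output is bounded above and below in terms of the ground state energy of a Potts model. For independent bounded disorder of strength $\sigma$ in the switching costs, and no night penalty, the critical coupling in a $d$-dimensional box of $N=2^{nd}$ tanks is of order $\sigma^2(\ln N)^{1/d}$ with high probability. The proof rests on an analogue of the power spectrum that is stable in $L^1$, which we construct by averaging in the hyperbolic plane.

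\end{abstract}

\maketitle

\section{Introduction}

Sleep takes essentially the whole brain off line at once. It is not obvious that this should be so. Small neuronal assemblies have sleep-like states of their own, regulated by their own use \cite{KRUEGER}, and parts of the cortex can enter such states while the animal is awake \cite{LOCAL}. Different parts of the brain presumably need upkeep at different intervals, and yet they usually keep one timetable.

Tannenbaum \cite{TANN} modeled sleep by a tank that either takes in material or processes it, and proved that an alternation of these tasks maximizes the output in a day-night environment. He closed by asking for a model of many interacting tanks. He suggested that, if the components of a system work best when coordinated, then it should be a self-reinforcing strategy for all of them to switch together and in step with the environment. Vyazovskiy and Harris \cite{VH} have since argued, on physiological grounds, that the upkeep of single neurons calls for a globally synchronized state.

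For identical tanks there is no conflict to resolve. The problem arises when each tank prefers a different period. A firm may like its departments to take inventory on the same day, although each would choose a different interval if left alone. It then has many options besides one calendar or several. A department may follow the others for a while and then insert an extra inventory, and overlapping groups of departments may do so at different times and speeds.

In this paper we show that none of these options changes the threshold for collective sleep by more than a constant factor. The tanks are assumed to have common fill and empty rates, and costs in a fixed range, but the network is arbitrary. It is then enough to test, for each group of tanks, the single alternative in which that group runs steadily at its own best period (Theorem~\ref{main}). We also bound the optimal output when collective sleep fails (Theorem~\ref{potts}). For independent bounded disorder in the switching costs, we find that the coupling needed for collective sleep grows at most logarithmically with the size of the network, and we find its order on cubic lattices (Theorem~\ref{random}).

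Earlier optimization models of periodic regulation treat a single compartment \cite{TANN,TANN2,GK}. The network model of sleep in \cite{ROY} shows how a prescribed local dynamics can synchronize, but does not ask whether this is optimal. The same is true of the classical theory of phase locking, in which a chain of $N$ oscillators with random frequencies needs a coupling of order $\sqrt N$ \cite{SM}. The closest work on synchronization as an outcome of optimization concerns the Kuramoto mean field game \cite{YIN,CCS,MUNOZ}. It gives thresholds for equilibria of a noisy population with all-to-all coupling and a smooth penalty. We know of no earlier criterion for the global optimality of synchrony among unequal units on a general network that is necessary and sufficient up to a constant independent of the network.

\section{Separation of Rhythms and Optimization of Output}

A simple comparison shows what form the criterion must take. Let a tank fill at rate $r_f$ and empty at rate $r_e$. We put $p=r_e/(r_f+r_e)$, and choose the unit of material so that $r_f=1/p$ and $r_e=1/(1-p)$. A \emph{cycle of period $P$} fills for a time $pP$ and then empties for a time $(1-p)P$. It processes material at mean rate $1$, and its mean load is $P/2$.

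Suppose that tank $i$ pays $2b_i$ per unit of load per unit time, and $K_i$ each time that it starts to fill. The cycle then yields $1-b_iP-K_i/P$ per unit time, and the best period is $P_i=\sqrt{K_i/b_i}$. This is the classical lot size formula \cite{HARRIS}.

For a set $A$ of tanks, write $b(A)=\sum_{i\in A}b_i$, and likewise for other quantities. The best common period for $A$ is $P_A=\sqrt{K(A)/b(A)}$. By changing from period $P$ to period $P_A$, the group saves
\begin{equation}
\Delta(A)=\left(\sqrt{K(A)/P}-\sqrt{b(A)P}\right)^2
\label{Delta}
\end{equation}
per unit time. If being out of step with everything else costs the group at most $w(A)$ per unit time, it should leave whenever $\Delta(A)>w(A)$.

The following heuristic, which is not used in the proofs, suggests a converse. Take $P=1$ and $h_i=K_i-b_i$, so that $\Delta(A)$ is of order $h(A)^2/|A|$. The group can also add or drop a single cycle, spreading the change over $\tau$ periods. It gains $|h(A)|$, and pays about $|A|/\tau$ for distorting its cycles and $\tau w(A)$ for being out of step. Optimizing over $\tau$, such a slip is unprofitable when $h(A)^2$ is small compared with $|A|w(A)$.

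A general profile, however, contains slips at all speeds, nested inside one another. If each speed is estimated separately, the same disagreement between two tanks is charged once for every time scale. The main work of this paper is to charge it only once.

\section{A Network Model}

\subsection{Model description}

Let $V$ be a set of $N$ tanks. Tank $i$ has a fill-empty profile $u_i(t)\in\{0,1\}$, with finitely many switches in any bounded interval. It is filling (awake) when $u_i=1$. Its load obeys
\begin{equation}
\frac{dx_i}{dt}=r_fu_i-r_e(1-u_i)\mathbf 1_{\{x_i>0\}},\qquad x_i(0)=0 .
\end{equation}
A \emph{bout} is a maximal subinterval of $[0,T]$ on which $u_i$ is constant, and $M_i$ denotes the number of fill bouts. As in \cite{TANN}, $T_{f,i}$, $T_{e,i}$ and $T_{w,i}$ are the times spent filling, emptying with $x_i>0$, and waiting with an empty tank.

The environment $\delta(t)$ has period $P$. It equals $1$ on $[0,qP)$ and $0$ on $[qP,P)$, where $0<q<1$. Filling at night costs $g_i\ge0$ per unit time. Tanks $i$ and $j$ pay $J_{ij}=J_{ji}\ge0$ per unit time while they are in different modes. The net output up to time $T$ is
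\begin{equation}
Y(T)=\sum_iY_i-\sum_{i<j}J_{ij}D_{ij},\qquad D_{ij}=\int_0^T|u_i-u_j|\,dt,
\end{equation}
where
\begin{equation}
Y_i=r_eT_{e,i}-2b_i\int_0^Tx_i\,dt-K_iM_i-g_i\int_0^Tu_i(1-\delta)\,dt .
\end{equation}
The yield of a profile is $\liminf Y(T)/T$, and $\Phi^*$ is the supremum of the yield over all profiles.

The holding and switching costs stand in for the finite capacity and the switching time proposed in \cite{TANN}. Our model also differs from that one in that night input is less valuable, rather than absent.

We assume that there is an $\eta>0$ such that
\begin{equation}
b_iP'\ge\eta,\qquad 2b_iP'+g_i\le1-\eta
\label{range}
\end{equation}
for all $i$, and for all $P'$ in the smallest interval that contains $P$ and every $P_i$. The first inequality keeps the tanks comparable. The second ensures that idling is unprofitable. No assumption is made on the $J_{ij}$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p,q,\eta$, and may change from line to line. A term $O(1)$ may depend on the network, but not on $T$ or on the profile.

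\subsection{Optimal fill-empty profiles}

In the \emph{collective profile}, every tank follows the cycle of period $P$ and starts to fill at dawn. Its yield is
\begin{equation}
\Phi_0=\sum_i\left[1-b_iP-K_i/P-g_i(p-q)_+\right].
\end{equation}
To describe an environment with no day-night cycle, we take all $g_i=0$ and $P=P_V$.

We measure misalignment with the environment by $S_i=\int_0^Tu_i(1-\delta)\,dt$ if $p\le q$, and by $S_i=\int_0^T\delta(1-u_i)\,dt$ if $p>q$. It vanishes for the collective profile. With $\Delta$ as in Eq.~(\ref{Delta}), define
\begin{equation}
w(A)=g(A)+\sum_{i\in A,\,j\notin A}J_{ij},\qquad
\Gamma=\max_{A\subset V}\frac{\Delta(A)}{w(A)},
\end{equation}
where $0/0=0$, and a positive number divided by $0$ is $\infty$.

\begin{theorem}\label{main}
There is a constant $c_0=c_0(p,q,\eta)\in(0,1)$ such that the following holds for every network satisfying (\ref{range}).

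(a) If $\Gamma>1$, the collective profile is not optimal.

(b) If $\Gamma\le c_0$, then every profile satisfies
\begin{equation}
Y(T)\le\Phi_0T-\frac12\sum_{i<j}J_{ij}D_{ij}-\frac12\sum_ig_iS_i+O(1).
\label{mainineq}
\end{equation}
Hence the collective profile is optimal. Every optimal profile has $D_{ij}=o(T)$ whenever $J_{ij}>0$, and $S_i=o(T)$ whenever $g_i>0$.
\end{theorem}

In particular, if $g=0$ and all couplings are multiplied by $\lambda$, then the critical $\lambda$ for collective sleep lies between $\Gamma$ and $\Gamma/c_0$.

To describe what happens below the threshold, let $\mathcal P=(A_0;A_1,\dots,A_k)$ be a partition of $V$, in which $A_0$ may be empty. Let $\Delta(\mathcal P)=\sum_{l\ge1}\Delta(A_l)$. Let $w(\mathcal P)$ be $g(V\setminus A_0)$ plus the sum of $J_{ij}$ over pairs in different cells. Put
\begin{equation}
\Pi(\lambda)=\max_{\mathcal P}\left[\Delta(\mathcal P)-\lambda w(\mathcal P)\right].
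\end{equation}
Up to an additive constant, $-\Pi(\lambda)$ is the ground state energy of a Potts model whose spins $s_i>0$ are periods. The site energy is $b_is_i+K_i/s_i+\lambda g_i\mathbf 1_{\{s_i\ne P\}}$, and the bond energy is $\lambda J_{ij}\mathbf 1_{\{s_i\ne s_j\}}$.

\begin{theorem}\label{potts}
For every network satisfying (\ref{range}), and every $0<\alpha<1$,
\begin{equation}
\Pi(1)\le\Phi^*-\Phi_0\le\frac{\Pi(\alpha c_0)}{1-\alpha}.
\end{equation}
\end{theorem}

The lower bound follows by letting $A_0$ keep the collective profile while each other cell $A_l$ runs at period $P_{A_l}$. A partition with one such cell gives Theorem~\ref{main}(a). The next three subsections prove the remaining statements.

\subsection{A frequency distribution for closed polygons}

We will represent a profile by a polygon whose winding number counts its slips. Let $\mathbb D=\{z\in\mathbb C:|z|\le1/2\}$. Fix a closed disk $B$ in the interior of $\mathbb D$, and a smooth probability density $\rho$ supported in $B$.

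Let $z=(z_n)_{n\in\mathbb Z/L}$ be a closed polygon in $\mathbb D$, where $L$ is a power of $2$. Define $W(z)$ to be its winding number about a point, averaged over that point with density $\rho$. Define also
\begin{equation}
e_n=|z_{n+1}-z_n|+\left(\tfrac12-|z_n|\right),\qquad E(z)=\sum_ne_n^2,\qquad
\|z-z'\|_1=\sum_n|z_n-z_n'| .
\end{equation}
Moving a vertex sweeps out an area at most proportional to the displacement. Hence $|W(z)-W(z')|\le C\|z-z'\|_1$.

\begin{lemma}\label{spectrum}
To every such polygon one can assign weights $\mu_z(\nu)\ge0$, indexed by $\nu\in\{\pm2^j:j\in\mathbb Z\}$, so that
\begin{align}
\sum_\nu\nu\,\mu_z(\nu)&=W(z),\label{mean}\\
\sum_\nu\nu^2\mu_z(\nu)&\le CE(z),\label{second}\\
\sum_\nu|\mu_z(\nu)-\mu_{z'}(\nu)|&\le C\|z-z'\|_1 .\label{stable}
\end{align}
Moreover, $\mu_z=0$ if the convex hull of $z$ misses $B$. The constant $C$ depends only on $B$ and $\rho$.
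\end{lemma}

The ordinary power spectrum has properties like (\ref{mean}) and (\ref{second}), but its natural stability estimate is in $L^2$. Our penalty $D_{ij}$ requires (\ref{stable}).

We fill the polygon with triangles on successive scales. Bounding a winding number by counting the cells of such a filling that come near the center is an idea from \cite{BBM,BBN}, and the midpoint iteration goes back to Birkhoff \cite{BIRKHOFF}. To obtain (\ref{stable}), we take the midpoints in a negatively curved metric.

\medskip\noindent\emph{Construction.}
Regard the open unit disk as the Klein model of the hyperbolic plane. Geodesics are straight segments, and the hyperbolic midpoint $m$ of $x$ and $y$ depends smoothly on $(x,y)$. On $\mathbb D$, the hyperbolic norm $\|\cdot\|$, distance and area form are comparable to the Euclidean ones.

Start from $z$ at scale $\tau=1$. At each step, toss a fair coin to choose one of two operations.
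\begin{itemize}
\item A \emph{rounding} replaces the polygon by the polygon of hyperbolic midpoints of its sides. At each vertex $x$ it removes the triangle $(m^-,x,m^+)$, where $m^\pm$ are the adjacent midpoints.
\item A \emph{thinning} deletes every second vertex, with the parity chosen by another fair coin, and doubles $\tau$. At each deleted vertex $x$ it removes the triangle $(x^-,x,x^+)$, where $x^\pm$ are the neighbors of $x$.
\end{itemize}
Stop when one vertex remains. The expected number of steps is finite, and the same coins are used for every $z$.

Each removed triangle has a scale $\tau$, taken before the step, and a weight $G\in[-1,1]$, which is the value of $W$ on that triangle. Winding numbers are additive, so $W(z)=\sum G$.

Let $\varphi(s)=\max(0,1-|\log_2s|)$ for $s>0$, and $\varphi(s)=0$ otherwise. Define
\begin{equation}
\mu_z(\nu)=\mathbb E\sum_{\rm triangles}\chi_\nu(G),\qquad
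\chi_\nu(G)=\frac G\nu\,\varphi(\nu\tau G)\ge0 .
\end{equation}
For $G\ne0$ we have $\sum_\nu\varphi(\nu\tau G)=1$. At most three values of $\nu$ have $\nu\tau G\in[1/2,2]$. Therefore
\begin{equation}
\sum_\nu\nu\chi_\nu(G)=G,\qquad
\sum_\nu\nu^2\chi_\nu(G)\le\frac2\tau\mathbf 1_{\{G\ne0\}},\qquad
\sum_\nu|\chi_\nu'(G)|\le C\tau|G|,
\label{chi}
\end{equation}
where one-sided derivatives are used at the corners of $\varphi$. This gives (\ref{mean}). All triangles lie in the convex hull of $z$, which gives the last assertion about $\mu_z$.

\medskip\noindent\emph{Proof of (\ref{second}).}
Let $\gamma_k$ be the number of roundings at scale $2^k$. These numbers are geometrically distributed, so
$R_k=2^{-k}\sum_{j\le k}2^j(\gamma_j+1)$ satisfies $\mathbb ER_k^4\le C$. There are at most $R_k$ steps at scale $2^k$.

Label $z_n$ by $n$, and let each midpoint inherit the label of its first parent. At scale $2^k$, consecutive labels differ by $2^k$. A triangle removed at the vertex with label $n$ lies in the convex hull of the $z_l$ with $|l-n|\le r$, where $r=2^kR_k$.

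Let $a$ be the distance from $B$ to $\partial\mathbb D$. If $\sum_{|l-n|\le r}e_l<a$, then all these $z_l$ lie within distance less than $a$ of one boundary point, and so $G=0$. Let $e^*$ be the centered maximal function of the periodic sequence $e$. It follows that $G\ne0$ implies $e^*_l\ge a/(5r)$ for all $n\le l<n+2^k$.

Thus a step at scale $2^k$ removes at most $2^{-k}\#\{l:e_l^*\ge a/(5r)\}$ triangles of nonzero weight. By (\ref{chi}) and the moment bound on $R_k$,
\begin{align}
\sum_\nu\nu^2\mu_z(\nu)
&\le2\sum_l\sum_k4^{-k}\,\mathbb E\left[R_k\mathbf 1_{\{2^kR_ke_l^*\ge a/5\}}\right]\nonumber\\
&\le C\sum_l\sum_k4^{-k}\min\{1,(2^ke_l^*)^3\}\le C\sum_l(e_l^*)^2 .
\end{align}
The Hardy--Littlewood inequality $\sum(e_l^*)^2\le C\sum e_l^2$ now gives (\ref{second}).

\medskip\noindent\emph{Proof of (\ref{stable}).}
Move the initial polygon along the straight path from $z$ to $z'$, and denote derivatives along this path by dots. By (\ref{chi}), it suffices to show at each point of the path that
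\begin{equation}
\mathbb E\sum_{\rm triangles}\tau|G||\dot G|\le C\sum_n|\dot z_n| .
\label{goal}
\end{equation}
For a moving point $x$ and another point $y$, put
\begin{equation}
F(x,y)=|\dot x\wedge(y-x)|^2/|\dot x|,
\end{equation}
with $F=0$ if $\dot x=0$. This is $|\dot x|$ times the squared distance from $y$ to the line along which $x$ moves.

Consider a vertex $x$ of a triangle, and let $\beta$ be the larger distance of the other two vertices from this line. The triangle lies in a strip of width $2\beta$, so $|G|\le C\beta$. The motion of $x$ sweeps out area at rate at most $\beta|\dot x|$, so it contributes at most $C\beta|\dot x|$ to $|\dot G|$. Summing over the three vertices,
\begin{equation}
|G||\dot G|\le C\sum F(x,y),
\label{triangle}
\end{equation}
where the sum is over ordered pairs of vertices of the triangle.

We next claim that the hyperbolic midpoint $m$ of $x,y\in\mathbb D$ satisfies
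\begin{equation}
\tfrac12(\|\dot x\|+\|\dot y\|)-\|\dot m\|\ge c\left[F(x,y)+F(y,x)+F(m,x)+F(m,y)\right].
\label{contract}
\end{equation}
If $x=y$, this is the triangle inequality. Otherwise, let $2r$ be their hyperbolic distance, and identify the tangent planes along the geodesic by parallel transport. The tangential component of a Jacobi field is affine, and its normal component solves $f''=f$. Hence $\dot m=\mathcal A\bar v$, where $\bar v=(\dot x+\dot y)/2$ and $\mathcal A$ divides the normal component by $\cosh r$. For every vector $v\neq0$,
\begin{equation}
\|v\|-\|\mathcal Av\|\ge\frac{\|v\|^2-\|\mathcal Av\|^2}{2\|v\|}
=\frac{v_\perp^2\tanh^2r}{2\|v\|}.
\label{loss}
\end{equation}
By the triangle inequality, the left side of (\ref{contract}) is at least the average of $\|v\|-\|\mathcal Av\|$ over $v=\dot x,\dot y$. It is also at least $\|\bar v\|-\|\mathcal A\bar v\|$, and $\bar v_\perp^2/\|\bar v\|\ge\dot m_\perp^2/\|\dot m\|$. Finally, for a tangent vector $v$ at any point of the segment, $|v_\perp|\tanh r$ is comparable to $|v\wedge(y-x)|$. This proves (\ref{contract}).

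For the polygon present after $s$ steps, at scale $\tau_s$, define
\begin{equation}
\mathcal M_s=\tau_s\sum_{{\rm vertices}\ x}\|\dot x\|,\qquad
\Lambda_s=\tau_s\sum_{{\rm sides}\ xy}\left[\tfrac12(\|\dot x\|+\|\dot y\|)-\|\dot m\|\right].
\end{equation}
Here $\Lambda_s$ is defined whichever operation comes next. After the process stops, we keep $\mathcal M_s$ constant and have $\Lambda_s=0$. A rounding lowers $\mathcal M_s$ by $\Lambda_s$, while a thinning preserves its expectation. Thus $\mathbb E\mathcal M_{s+1}=\mathbb E\mathcal M_s-\frac12\mathbb E\Lambda_s$, and
\begin{equation}
\mathbb E\sum_s\Lambda_s\le2\mathcal M_0 .
\label{telescope}
\end{equation}

It remains to compare (\ref{triangle}) with (\ref{contract}). In a thinning, any two vertices of a removed triangle are neighbors in the old polygon or in the new one. In a rounding, $m^-$ and $m^+$ are neighbors in the new polygon, the terms $F(m^\pm,x)$ occur in (\ref{contract}) for the old polygon, and $F(x,m^\pm)\le F(x,x^\pm)$. In both cases, the triangles removed in passing from $s$ to $s+1$ satisfy
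\begin{equation}
\sum\tau_s|G||\dot G|\le C(\Lambda_s+\Lambda_{s+1}).
\end{equation}
Together with (\ref{telescope}), this gives (\ref{goal}), and Lemma~\ref{spectrum} is proved.

\subsection{Estimates for a single tank}

In this subsection we drop the index $i$. We take any $P'$ allowed in (\ref{range}) as the unit of time, and rescale the material accordingly. Then $\eta\le b\le1/2$, $2b+g\le1-\eta$ and $2\eta^2\le K\le1/(4\eta)$. Put $h=K-b$. Let $T$ be a positive integer, fix a power of two $L>T$, and write $\|u-u'\|_1=\int_0^T|u-u'|\,dt$.

\begin{lemma}\label{single}
There is a choice of $B$ and $\rho$, depending only on $p$ and $q$, with the following property. One can assign to each profile $u$ a number $\tilde M$, a number $X\ge1$ and a polygon $z$ with $L$ vertices, by rules that do not involve $b$, $K$ or $g$, so that
\begin{gather}
Y_i\le\left[1-b-K-g(p-q)_+\right]T-h(\tilde M-T)-cX-gS+O(1),\label{payoff}\\
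E(z)+|\tilde M-T+W(z)|\le CX,\label{energy}\\
|\tilde M(u)-\tilde M(u')|+\|z(u)-z(u')\|_1\le C\|u-u'\|_1 .\label{lip}
\end{gather}
If the unit of time is the day length $P$, then also
\begin{equation}
\sum_\nu\mu_z(\nu)\le C(X+S).
\label{sun}
\end{equation}
\end{lemma}

\noindent\emph{Counting bouts.}
On a fill bout of length $\ell$,
\begin{equation}
2\int x\,dt\ge\ell^2/p\ge2\ell-p+(\ell-p)^2 .
\end{equation}
On a sleep bout with emptying time $\ell$, not counting the wait, the same holds with $1-p$ in place of $p$. Let $Q$ be the sum of the squared terms over all bouts. There are at most $M+1$ sleep bouts, so
\begin{equation}
2\int_0^Tx\,dt\ge2(T-T_w)-M-1+Q .
\label{holdone}
\end{equation}

The count $M$ is not stable, because an arbitrarily short nap changes it. We therefore define
\begin{equation}
\tilde M(u)=\inf_{u'}\left[M(u')+C_0\|u-u'\|_1\right],\qquad C_0=2+8\max(r_f,r_e).
\end{equation}
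Then $\tilde M\le M$, and $\tilde M$ is $C_0$-Lipschitz. We claim that the load $x$ of $u$ also satisfies
\begin{equation}
2\int_0^Tx\,dt\ge2(T-T_w)-\tilde M-1 .
\label{holdtwo}
\end{equation}

Fix $u'$, and consider a fill bout of $u'$. Suppose that during this bout $u$ fills for a total time $\ell$ and disagrees with $u'$ for a total time $\epsilon$. Once $u$ has filled for a time $s$ within the bout, $x\ge s/p-r_e\epsilon$. If $\ell\le4$, integration over $s$ gives
\begin{equation}
2\int x\,dt\ge\ell^2/p-8r_e\epsilon\ge2\ell-p-8r_e\epsilon .
\end{equation}
If $\ell>4$, divide the bout into pieces with fill times $\ell'\in[2,4]$. On each piece $\ell'^2/p\ge2\ell'$, so the last lower bound still holds.

On a sleep bout of $u'$, let $\ell$ be the emptying time of $u$. While an emptying time $s$ remains, $x\ge s/(1-p)-r_f\epsilon$. The same argument gives the lower bound $2\ell-(1-p)-8r_f\epsilon$. The values of $\ell$ over all bouts of $u'$ sum to at least $T-T_w-\|u-u'\|_1$. Adding the bounds and optimizing over $u'$ proves (\ref{holdtwo}).

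Combine (\ref{holdone}) and (\ref{holdtwo}) with weights $\vartheta=2\eta^2$ and $1-\vartheta$. Since $\vartheta b\le K/2$,
\begin{equation}
2b\int_0^Tx\,dt+KM\ge2b(T-T_w)+h\tilde M+\tfrac12K(M-\tilde M)+\vartheta bQ-b .
\end{equation}
A tank cannot process more than it takes in, so $r_eT_e\le r_fT_f$. This gives $r_eT_e\le T-T_w$ and $T_f\ge p(T-T_w)$. Consequently,
\begin{equation}
\int_0^Tu(1-\delta)\,dt\ge(p-q)_+T+S-T_w-O(1).
\end{equation}
Indeed, the left side is $S$ if $p\le q$, and is $T_f-\int_0^T\delta\,dt+S$ if $p>q$. Since $1-2b-g\ge\eta$, we obtain (\ref{payoff}) with
\begin{equation}
X=1+Q+T_w+(M-\tilde M).
\end{equation}

\medskip\noindent\emph{The polygon.}
Let $u_0$ be the $1$-periodic profile that fills on $[0,p)$. For $0\le n<T$, let $z_n$ be the nearest point of $\mathbb D$ to
\begin{equation}
\frac{\int_n^{n+1}u(t)e^{2\pi it}\,dt}{2\int_0^pe^{2\pi it}\,dt},
\end{equation}
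and put $z_n=1/2$ for $T\le n<L$. This completes the proof of (\ref{lip}).

To locate the $z_n$, write $u(t)=u_0(t-\theta(t))$. Here $\theta$ is continuous and affine on each bout, and $t-\theta(t)$ advances by $p$ across a fill bout and by $1-p$ across a sleep bout. Then
\begin{equation}
\theta(T)-\theta(0)=T-M+\epsilon',\qquad|\epsilon'|\le1 .
\label{count}
\end{equation}
The change $a$ of $\theta$ across a bout is the length of the bout minus $p$, or minus $1-p$.

Let $v_n$ be the total variation of $\theta$ on $[n,n+1]$, and let $\psi(v)=\min(v^2,v)$. This function is increasing, and $\psi(v+v')\le4(v^2+v')$ for $v,v'\ge0$. Hence $\sum_{\rm bouts}\psi(|a|)\le4X$.

Call a bout regular if $|a|\le\min(p,1-p)/2$. A unit interval meets at most $C$ regular bouts, and a regular bout meets at most three of the intervals $[n,n+1]$. Any other bout has $|a|\le C\psi(|a|)$. Splitting $v_n$ into the contributions of regular and other bouts, we obtain
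\begin{equation}
\sum_n\psi(v_n)\le C\sum_{\rm regular}a^2+C\sum_{\rm other}|a|\le CX .
\label{variation}
\end{equation}

On $[n,n+1]$, the profiles $u$ and $u_0(\cdot-\theta(n))$ differ on a set of length at most $4v_n$. With $\zeta(t)=\frac12e^{2\pi i\theta(t)}$, it follows that
\begin{equation}
|z_n-\zeta(n)|\le C\min(v_n,1).
\label{near}
\end{equation}
Equations (\ref{variation}) and (\ref{near}) give $E(z)\le CX$.

For $n\le T-2$, form a loop by joining $z_n$ to $z_{n+1}$ and then to $\zeta(n+1)$, following $\zeta$ back to $\zeta(n)$, and returning to $z_n$. If $v_n+v_{n+1}$ is below a small constant, this loop lies in a disk that misses $B$. In any case, its winding number about almost every point of $B$ is at most $v_n+2$ in absolute value. By (\ref{variation}), these winding numbers contribute at most $CX$ in total.

The argument of $\zeta$ about a point of $B$ stays within $\pi/2$ of $2\pi\theta$, and the sides that close the polygon contribute a bounded amount. Thus $|W(z)-\theta(T-1)+\theta(0)|\le CX$. Now $v_{T-1}\le CX$, Eq.~(\ref{count}) and $M-\tilde M\le X$ give (\ref{energy}).

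\medskip\noindent\emph{The day-night term.}
Let the unit of time be $P$. The shifted profile $u_0(\cdot-\theta)$ has $S=0$ exactly when $\theta$ lies between $0$ and $q-p$, modulo $1$. These phases form a proper closed arc of $\partial\mathbb D$, possibly a single point, which contains $1/2$. Enlarge the arc slightly at both ends, and let $\mathcal C$ be its convex hull. We choose $B$ disjoint from $\mathcal C$.

By (\ref{near}) and compactness, $z_n\in\mathcal C$ whenever $v_n$ and the contribution of day $n$ to $S$ are both below a small constant. Hence at most $C(X+S)$ vertices lie outside $\mathcal C$. Moving them to $1/2$ produces a polygon $z'$ with $\mu_{z'}=0$. Equation (\ref{stable}) then gives (\ref{sun}), and Lemma~\ref{single} is proved.

\subsection{Proof of optimality}

We first prove Theorem~\ref{main}(b), with $P$ as the unit of time. It is enough to consider integer $T$, because $Y$, $D_{ij}$ and $S_i$ increase by at most $O(1)$ in a unit of time. For every $A\subset V$,
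\begin{equation}
h(A)^2=\Delta(A)\left(\sqrt{K(A)}+\sqrt{b(A)}\right)^2\le\kappa^2|A|w(A),\qquad\kappa^2=C\Gamma .
\end{equation}
Therefore $|\nu h(A)|\le\frac\kappa2[\nu^2|A|+w(A)]$ for every real $\nu$. Given $f:V\to\mathbb R$, apply this to the sets $\{f>s\}$ and $\{f<-s\}$, and integrate over $s>0$. The result is
\begin{equation}
\Big|\nu\sum_ih_if_i\Big|\le\frac\kappa2\Big[\nu^2\sum_i|f_i|+\sum_{i<j}J_{ij}|f_i-f_j|+\sum_ig_i|f_i|\Big].
\label{coarea}
\end{equation}

Let $z^i$ be the polygon of tank $i$, and put
\begin{equation}
Z=\sum_iX_i+\sum_{i<j}J_{ij}D_{ij}+\sum_ig_iS_i .
\end{equation}
Apply (\ref{coarea}) to $f_i=\mu_{z^i}(\nu)$, and sum over $\nu$. The first term on the right is controlled by (\ref{second}) and (\ref{energy}), and the second by (\ref{stable}) and (\ref{lip}). The third is controlled by (\ref{sun}) and $g_i\le1$. By (\ref{mean}),
\begin{equation}
\Big|\sum_ih_iW(z^i)\Big|\le C\kappa Z .
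\end{equation}

Next take $\nu=1$ and $f_i=\tilde M_i-T+W(z^i)$. Lemma~\ref{single} gives $|f_i|\le CX_i$ and $|f_i-f_j|\le CD_{ij}$, so $|\sum_ih_if_i|\le C\kappa Z$. Subtracting, we find that $|\sum_ih_i(\tilde M_i-T)|\le C\kappa Z$. Summing (\ref{payoff}) over the tanks now yields
\begin{equation}
Y(T)\le\Phi_0T+C\kappa Z-c\sum_iX_i-\sum_{i<j}J_{ij}D_{ij}-\sum_ig_iS_i+O(1).
\end{equation}
Choose $c_0$ so small that $\Gamma\le c_0$ implies $C\kappa\le\min(c,1/2)$. Then (\ref{mainineq}) follows, and Theorem~\ref{main} is proved.

The same proof works with any $P'$ allowed in (\ref{range}) as the unit of time, provided that the term $g(A)$ is omitted from $w(A)$. The last term of (\ref{coarea}) is then absent, so (\ref{sun}) is not needed, and the terms $-g_iS_i$ may be discarded. We use this variant to prove the upper bound in Theorem~\ref{potts}.

Let $\mathcal P$ attain $\Pi(c_0)$. For $A$ inside a cell $A_l$, let $J_l(A)$ be the total coupling between $A$ and $A_l\setminus A$. Splitting $A$ off as a new cell cannot improve $\mathcal P$. For $l=0$, this says that $\Delta(A)\le c_0[J_0(A)+g(A)]$.

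For $l\ge1$, let $\Delta_l$ denote the quantity (\ref{Delta}) with $P$ replaced by $P_{A_l}$. The same comparison gives
\begin{equation}
\Delta_l(A)+\Delta_l(A_l\setminus A)=\Delta(A)+\Delta(A_l\setminus A)-\Delta(A_l)\le c_0J_l(A).
\end{equation}
Now discard all couplings between different cells, which can only increase $Y$. Theorem~\ref{main}(b) applies to $A_0$. Its variant applies to each other cell with $P'=P_{A_l}$, which lies between the smallest and the largest $P_i$. Adding the results gives $\Phi^*-\Phi_0\le\Delta(\mathcal P)$.

Finally, $\Pi(c_0)\ge0$ implies $c_0w(\mathcal P)\le\Delta(\mathcal P)$. Hence $\Pi(\alpha c_0)\ge(1-\alpha)\Delta(\mathcal P)$, and Theorem~\ref{potts} is proved.

\subsection{Examples of optimal fill-empty profiles}

We first consider random tanks with no day-night cycle, so that $g=0$ and $P=P_V$. Let
\begin{equation}
b_i=b,\qquad K_i=K(1+\sigma\xi_i),\qquad 0<\sigma\le\tfrac12,\qquad 0<bK<\tfrac16 .
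\label{disorder}
\end{equation}
The $\xi_i$ are independent copies of a nonconstant random variable with mean zero and $|\xi_i|\le1$. Then (\ref{range}) holds with $\eta$ depending only on $bK$. Constants may now also depend on the law of $\xi_i$ and on the dimension $d$ below.

\begin{theorem}\label{random}
Assume (\ref{disorder}), with $g=0$ and $P=P_V$.

(a) Consider any connected network with $N\ge2$, and let $J_{\min}$ be the least total coupling across a cut. If $J_{\min}\ge C\sigma^2\ln N$, the collective profile is optimal with probability at least $1-4/(N-1)$.

(b) Let $V=\{1,\dots,2^n\}^d$, $d\ge1$, with coupling $J$ between nearest neighbors. Let $J_c$ be the infimum of the $J$ for which the collective profile is optimal. With probability tending to $1$ as $n\to\infty$,
\begin{equation}
c\,\sigma^2(\ln N)^{1/d}\le J_c\le C\sigma^2(\ln N)^{1/d}.
\end{equation}

(c) On the same lattice, for fixed $J/\sigma^2\ge C$ and all sufficiently large $n$,
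\begin{equation}
\sigma^2e^{-C(J/\sigma^2)^d}\le\frac{\mathbb E(\Phi^*-\Phi_0)}N\le\sigma^2e^{-c(J/\sigma^2)^d}.
\end{equation}
\end{theorem}

Let $\bar\xi$ be the mean of the $\xi_i$ over $V$, and put $\tilde\xi_i=\xi_i-\bar\xi$. Since $K_i/P-bP=K\sigma\tilde\xi_i/P$, the saving $\Delta(A)$ is comparable to $\sigma^2\tilde\xi(A)^2/|A|$. We use Hoeffding's inequality \cite{HOEFFDING} in the form $\Pr(|\sum a_i\xi_i|>s)\le2\exp(-s^2/2\sum a_i^2)$.

For (a), we use the theorem of Karger and Stein \cite{KS}: for each integer $k\ge1$, at most $N^{2k}$ cuts have weight at most $kJ_{\min}$. Thus at most $2N^{4k}$ sets satisfy $kJ_{\min}\le w(A)<(k+1)J_{\min}$. For each of them, $\tilde\xi(A)^2>10k|A|\ln N$ has probability at most $2N^{-5k}$. Summing over $k$, we find that $\Gamma\le C\sigma^2\ln N/J_{\min}$ outside an event of probability at most $4/(N-1)$. Theorem~\ref{main} gives (a).

For the upper bounds in (b) and (c), write $\tilde\xi=\sum_If_I$, where $I$ runs over the dyadic cubes of side $2^{j+1}\ge2$. On each of the $2^d$ dyadic children of $I$, the function $f_I$ is the mean of $\xi$ over that child minus its mean over $I$. It vanishes outside $I$. These functions are orthogonal, and there are fewer than $N$ of them.

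Fix $\ell\ge1$, and call $I$ bad if $\|f_I\|_\infty>2(\ell/2^j)^{1/2}$. This is possible only if $2^j>\ell$. Therefore
\begin{equation}
\Pr(I\text{ is bad})\le2^{d+1}e^{-2\ell2^{j(d-1)}}\le2^{d+1}e^{-2\ell^d}.
\label{bad}
\end{equation}
Let $\xi''$ be the sum of $f_I$ over the bad cubes, and put $\xi'=\tilde\xi-\xi''$. Let $\partial A$ be the set of lattice edges leaving $A$.

Since $f_I$ has mean zero, $|f_I(A)|\le\|f_I\|_\infty\min(|A\cap I|,|I\setminus A|)$. By the isoperimetric inequality for a cube \cite{BL}, this minimum is at most $C2^j$ times the number of edges of $\partial A$ inside $I$. Hence
\begin{equation}
|\xi'(A)|\le C\sum_j(\ell/2^j)^{1/2}\min(|A|,2^j|\partial A|)\le C\sqrt{\ell\,|A|\,|\partial A|}.
\label{good}
\end{equation}
For $\ell=(\ln N)^{1/d}$, Eq.~(\ref{bad}) shows that with probability tending to $1$ no cube is bad. Then $\Gamma\le C\sigma^2\ell/J$, which gives the upper bound in (b).

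For (c), take $\ell$ to be a small constant times $J/\sigma^2$. By (\ref{good}) and the Cauchy--Schwarz inequality, every partition satisfies
\begin{equation}
\Delta(\mathcal P)\le C\sigma^2\ell\sum_{l\ge1}|\partial A_l|+C\sigma^2\|\xi''\|_2^2
\le\tfrac12c_0w(\mathcal P)+C\sigma^2\|\xi''\|_2^2 .
\end{equation}
Hoeffding's inequality gives $\mathbb E\|f_I\|_2^4\le C$. Orthogonality, Cauchy--Schwarz and (\ref{bad}) then give $\mathbb E\|\xi''\|_2^2\le CNe^{-\ell^d}$. Theorem~\ref{potts} with $\alpha=1/2$ yields the upper bound in (c).

The lower bounds come from rare regions, in the manner of Griffiths \cite{GRIFFITHS}. Choose $a>0$ with $\pi_a=\Pr(\xi_i\ge a)>0$. Pack $V$ with $\lfloor2^n/s\rfloor^d$ disjoint cubes of side $s$, and call such a cube high if $\xi_i\ge a$ throughout it. The event $\bar\xi\le a/2$ has probability tending to $1$. On this event, a high cube has $\Delta(A)\ge c\sigma^2s^d$, while $w(A)\le2dJs^{d-1}$.

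For (b), take $s$ of order $(\ln N)^{1/d}$ with $\pi_a^{s^d}\ge N^{-1/2}$. A high cube then exists with probability tending to $1$, and so $\Gamma\ge c\sigma^2s/J$. For (c), take $s$ to be a large constant times $J/\sigma^2$, rounded up, and make each high cube a cell. This gives $\mathbb E\Pi(1)\ge c\sigma^2N\pi_a^{s^d}$ for large $n$. The proof of Theorem~\ref{random} is complete.

Thus, at fixed coupling, a large enough lattice does benefit from local departures from the common cycle. However, the benefit per tank is exponentially small in $(J/\sigma^2)^d$, and the common cycle is exactly optimal up to sizes exponential in the same quantity.

We next restore the day-night cycle. Keep (\ref{disorder}), take $P=\sqrt{K/b}$, and allow any $g_i$ satisfying (\ref{range}). Now $\Delta(A)$ is comparable to $\sigma^2\xi(A)^2/|A|$. Also, $w(A)$ is the weight of a cut in the network with one extra vertex, joined to tank $i$ with weight $g_i$. The proof of (a), applied to this enlarged network, shows that the collective profile is optimal with probability $1-O(1/N)$ as soon as
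\begin{equation}
\min\{J_{\min},\,g(V)\}\ge C\sigma^2\ln N .
\end{equation}
Uncoupled tanks would instead need $g_i\ge\Delta(\{i\})$ for every $i$, and hence a total $g(V)$ of order at least $\sigma^2N$ with high probability. Coordination therefore lowers the environmental incentive needed for entrainment from order $N$ to at most order $\ln N$. This is a quantitative form of the self-reinforcement suggested in \cite{TANN}.

The method also applies to controlled phase oscillators. Let $\sum_i\omega_i=0$, and minimize the long-run average of
\begin{equation}
\sum_i(\dot\theta_i-\omega_i)^2+\sum_{i<j}J_{ij}\left|e^{2\pi i\theta_i}-e^{2\pi i\theta_j}\right|
\end{equation}
over piecewise smooth paths, where the dot now denotes a time derivative. Define $w$ with $g=0$. The synchronous state $\theta\equiv0$ is not optimal if $\omega(A)^2>2|A|w(A)$ for some $A$, since $A$ can then run at its mean frequency.

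Conversely, this state is optimal if $\omega(A)^2\le c|A|w(A)$ for all $A$, where $c$ is an absolute constant. To see this, extend the paths $\frac12e^{2\pi i\theta_i}$ on $[0,T]$ to closed loops at cost $O(1)$, and sample them at $L$ equally spaced times a distance $\epsilon$ apart. Apply (\ref{coarea}) to $f_i=\mu_{z^i}(\nu)$, with $h=\omega$, $\kappa=\sqrt c$, and $\nu/\epsilon$ in place of $\nu$. Multiply by $\epsilon$, sum over $\nu$, and let $L\to\infty$. Lemma~\ref{spectrum} gives
\begin{equation}
\Big|\sum_i\omega_i[\theta_i(T)-\theta_i(0)]\Big|\le C\sqrt c\int_0^T\Big[\sum_i\dot\theta_i^2+\sum_{i<j}J_{ij}\left|e^{2\pi i\theta_i}-e^{2\pi i\theta_j}\right|\Big]dt+O(1).
\end{equation}
For small $c$, the cross term in $\sum_i(\dot\theta_i-\omega_i)^2$ is therefore absorbed by the other terms, which proves the claim.

\section{Conclusions and Future Research}

For tanks with common rates and with costs in a fixed range, we have located the threshold for collective sleep on every finite network, up to one constant factor. The threshold compares what a group saves by choosing its own period with what it risks by falling out of step with its neighbors and with the day. No more elaborate schedule can move it by more than that factor. With independent bounded disorder in the switching costs, a coupling that grows only logarithmically with the number of tanks is enough for the whole network to sleep together.

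Several limitations remain. We have not computed $c_0$, and the value supplied by our proof would be small, so the results fix scaling laws rather than numerical thresholds. The advantage of coordination is assumed through the $J_{ij}$, and is not derived from a model of neural processing. Tanks with different fill fractions, a hard capacity, a dead time at each switch, and a complete absence of input at night all lie outside our assumptions.

Theorem~\ref{potts} bounds the optimal output below the threshold, but does not identify the optimal profile there. In particular, we have not shown that an infinite lattice retains long-range phase order in the presence of the rare regions that leave the common cycle. Settling this would say whether local sleep can coexist with a single global rhythm at arbitrarily large size.

\end{document}
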